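# Smooth Training of L₁-Regularized Models with One Extra Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

An L₁-regularized loss in n variables can be turned into a smooth objective by a change of variables, but the standard constructions double the number of variables. We ask whether doubling is necessary. We present an exact reformulation with n+1 variables, a locally Lipschitz gradient and a weighted L₂ penalty. For every smooth convex loss bounded below, its gradient flow reaches the global minimum from every starting point off one hyperplane, and it does so exponentially fast on nondegenerate problems. For log-linear models with bounded features, gradient descent has error O((log n)/k) after k steps. We also prove that the extra variable cannot be removed from any coercive semialgebraic reformulation, and that a twice continuously differentiable reformulation with the same guarantees needs all 2n variables. Finally, we show that the least degree of a polynomial reformulation with n+q bound-constrained variables is 2^{n/q}, up to a factor O(n/q).

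## 1. Introduction

The weights of a sparse log-linear model are usually found by minimizing

$$f(x)=\ell(x)+C\|x\|_1,\qquad x\in\mathbb R^n, \tag{1}$$

where ℓ is a smooth convex loss and C>0. Since f is not differentiable, one must either design an optimizer for it or rewrite it as a smooth problem.

Kazama and Tsujii (2003) and Goodman (2004) rewrite it, expressing each weight as a difference of two nonnegative variables. Andrew and Gao (2007) design an optimizer, OWL-QN, and one of their objections to the earlier methods is that they double the number of variables. The objection raises a question that, to our knowledge, has not been studied: how many variables does a smooth formulation of (1) need?

The main alternative to splitting is the Hadamard parametrization, which writes each weight as a product, or equivalently as a difference of squares (Hoff, 2017). It is now well understood. Poon and Peyré (2023) relate its gradient flow to mirror descent and obtain dimension-free bounds, and Ouyang et al. (2025) determine local convergence exponents. Levin et al. (2025) and Kolb et al. (2026) give general conditions under which a parametrization creates no spurious local minima. This parametrization, however, also uses 2n variables.

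The known ways of keeping n variables each give something up. The substitution x=z|z| of Schwarz et al. (2021) prevents weights from changing sign under gradient flow. Jacobs et al. (2026) restore sign changes by alternating two kinds of update, which changes the optimizer. Variable projection (Poon & Peyré, 2023) solves an inner problem at every evaluation. The forward-backward envelope (Stella et al., 2017) is built from ∇ℓ, so its gradient involves the Hessian of the loss.

In this paper we show that the answer depends sharply on the meaning of "smooth". If a Lipschitz gradient is enough, one extra variable, shared by all the weights, replaces the usual n. If continuous second derivatives are required, not one of the n can be saved.

### 1.1. Notation

A *loss* is a convex function ℓ: ℝⁿ→ℝ that is bounded below and has a locally Lipschitz gradient. We write $x^*$ for a minimizer of f and $f^*$ for the minimum. A loss is *nondegenerate* if it is strongly convex and $|\partial_i\ell(x^*)|<C$ whenever $x_i^*=0$.

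The sign function is σ, the standard basis vectors are $e_i$, and ‖·‖ is the Euclidean norm. A map is $C^{1,1}$ if its first derivatives are locally Lipschitz. A *box* is a product of closed, possibly unbounded, intervals.

## 2. Lifts and Variable Doubling

A *lift with N variables* is a pair of maps φ: D→ℝⁿ and ρ: D→ℝ on a box $D\subseteq\mathbb R^N$ such that

$$\|x\|_1=\min\{\rho(w):\varphi(w)=x\}\qquad\text{for all }x\in\mathbb R^n.$$

Kolb et al. (2026) call this a variational form. Unless a box is mentioned, $D=\mathbb R^N$. A lift replaces (1) by

$$F(w)=\ell(\varphi(w))+C\rho(w),$$

which satisfies F(w) ≥ f(φ(w)) and min F = $f^*$. We write $\Delta=F-f^*$.

The lift of Kazama and Tsujii is φ(u,v)=u−v, ρ=Σ(uᵢ+vᵢ) on the nonnegative orthant. Substituting squares for its variables gives the *Hadamard lift*

$$\varphi_i(u,v)=u_i^2-v_i^2,\qquad \rho=\|u\|^2+\|v\|^2 .$$

Having the right minimum does not make a lift useful. For example, φᵢ=zᵢ|zᵢ|, ρ=‖z‖² is a $C^{1,1}$ lift with n variables, but ∂F/∂zᵢ vanishes at zᵢ=0, so a weight that starts with the wrong sign never acquires the right one.

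We therefore judge a $C^{1,1}$ lift by its gradient flow dw/ds=−∇F(w), which exists for all s≥0 because F is bounded below. A lift is *convergent* if, for every loss, Δ(w(s))→0 from a dense open set of starting points. It is *reliable* if in addition, for every nondegenerate loss, Δ(w(s)) decays exponentially from a dense open set of starting points. The constants may depend on the loss and the starting point.

Finally, a lift is *tame* if φ and ρ are semialgebraic and ρ has bounded sublevel sets. All the examples above are tame.

## 3. A Lift with One Extra Variable

Along the Hadamard flow, each product uᵢvᵢ decays like $e^{-4Cs}$ whatever the loss. This well-known fact underlies the mirror descent description of Poon and Peyré (2023). It suggests that the n extra variables hold only one changing quantity, a scale below which weights can pass through zero. We make that scale a variable. Define

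$$\psi(z,t)=\begin{cases}2|t|\,z & \text{if } |z|\le |t|,\\ \sigma(z)(z^2+t^2) & \text{if } |z|\ge |t|,\end{cases}$$

a signed and rescaled form of the reversed Huber function of Owen (2007). Fix ε>0 with nε² ≤ 1/4. For w=(z,τ)∈ℝⁿ×ℝ, put t=ετ and

$$\varphi_i(w)=\psi(z_i,t),\qquad \rho(w)=\|z\|^2+\tfrac12\tau^2. \tag{2}$$

Since |ψ(z,t)| ≤ z²+t², we have

$$\|\varphi(w)\|_1\le\|z\|^2+nt^2\le\rho(w)-\tfrac14\tau^2. \tag{3}$$

At τ=0 the map φ is onto ℝⁿ and ‖φ‖₁=ρ. Thus (2) is a tame lift.

### 3.1. Computing the gradient

Let mᵢ=max(|zᵢ|,|t|) and cᵢ=zᵢ/mᵢ∈[−1,1], with cᵢ=0 if mᵢ=0. The partial derivatives of ψ at (zᵢ,t) are 2mᵢ and 2tcᵢ. Both are continuous and piecewise linear, so the lift is $C^{1,1}$. With x=φ(w) and g=∇ℓ(x),

$$\frac{\partial F}{\partial z_i}=2m_i(g_i+Cc_i),\qquad \frac{\partial F}{\partial \tau}=\lambda\tau,\qquad \lambda=C+2\varepsilon^2\sum_i g_ic_i. \tag{4}$$

In particular,

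$$|\lambda-C|\le 2n\varepsilon^2\|g\|_\infty\le\tfrac12\|g\|_\infty. \tag{5}$$

Algorithm 1 is ordinary gradient descent on F. Each step takes one gradient of the loss and O(n) further operations.

**Algorithm 1** Gradient descent with one extra variable

> z ⇐ 0, τ ⇐ τ₀ > 0
> **for** k = 0, 1, 2, … **do**
>   Compute $x^k=\varphi(z,\tau)$ and $g=\nabla\ell(x^k)$
>   Compute m, c and λ
>   zᵢ ⇐ zᵢ − 2ηmᵢ(gᵢ+Ccᵢ) for each i
>   τ ⇐ (1−ηλ)τ
> **end for**

### 3.2. Recovering the missing variables

The Hadamard variables uᵢ and vᵢ have logarithmic growth rates −2(C+gᵢ) and −2(C−gᵢ). One of them grows whenever |gᵢ|>C, which is why the flow cannot settle at a point that is not optimal. Our analysis rests on 2n functions of (z,τ) that play the same role. For t>0 let

$$U(z,t)=\begin{cases} z & \text{if } z\ge t,\\ t\,e^{z/t-1} & \text{if } |z|\le t,\\ e^{-2}\,t^2/|z| & \text{if } z\le -t,\end{cases}$$

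and put $U_i^{\pm}(w)=U(\pm z_i,t)$. We show in Section 6 that, as long as λ ≤ 2C, these functions have growth rates at least −2(C±gᵢ). They are also convex, so the comparison holds for discrete steps with no error term. The algorithm never computes them.

## 4. Results

Our main result determines the number of variables needed in each smoothness class.

**Theorem 1.** *Let n ≥ 1.*

1. *The lift (2), with n+1 variables, is reliable. Both convergence properties hold from every starting point with τ≠0.*
2. *No tame $C^{1,1}$ lift with at most n variables is convergent.*
3. *No C² lift with fewer than 2n variables, tame or not, is reliable. The Hadamard lift, with 2n variables, is reliable.*

The lower bound in part 3 uses only the losses ½‖x−a‖² in which a has at most one nonzero entry. The statement about the Hadamard lift is essentially known, and we include a short proof for completeness.

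The next result gives a global rate for Algorithm 1. It has the form familiar from exponentiated gradient methods on the doubled variables (Kivinen & Warmuth, 1997).

**Theorem 2.** *Suppose that $\|\nabla\ell(x)-\nabla\ell(x')\|_\infty\le L\|x-x'\|_1$ for all x, x′. Let R=(ℓ(0)−inf ℓ)/C+τ₀²/2, and let G ≥ C bound $\|\nabla\ell(x)\|_\infty$ for ‖x‖₁ ≤ R. Take ε²=C/(4nG) and η=1/(8(LR+G)). Then for k ≥ 1,*

$$f(x^k)-f^*\le\frac{4(LR+G)}{k}\Big(\tau_0^2+\sum_{i:\,x_i^*\ne0}|x_i^*|\log\frac{4e\,nG\,|x_i^*|}{C\tau_0^2}\Big).$$

*If the loss is nondegenerate, the convergence is also linear.*

For a conditional log-linear model with M training examples and features in [0,1], we may take L=M/4 and G=max(M,C). Moreover, ‖x\*‖₁ ≤ R, and R is bounded in terms of ℓ(0), C and τ₀. The number of features then enters only through the logarithm.

The lift (2) is piecewise quadratic. Our last result shows that the pieces cannot be replaced by one polynomial of modest degree, even if bound constraints are allowed and no convergence property is required.

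**Theorem 3.** *For 1 ≤ q ≤ n, let d be the least integer d ≥ 2 for which some box in $\mathbb R^{n+q}$ carries a lift by polynomials of degree at most d. Then*

$$\frac{2^{n/q}}{e\,(1+n/q)}-1\;\le\; d\;\le\;2^{\lceil n/q\rceil+1}.$$

Thus a polynomial lift with one extra variable has exponential degree, and a quadratic lift needs more than n/6 extra variables.

## 5. Conclusions

We have shown that L₁ regularization of n weights can be carried out as weighted L₂ regularization of n+1 variables, with global convergence for convex losses. Doubling is the exact cost of keeping these guarantees while requiring continuous second derivatives.

Our results concern gradient flow and gradient descent, and we report no experiments. As with the Hadamard lift, irrelevant weights generally vanish only in the limit, whereas OWL-QN produces exact zeros. We do not know whether L-BFGS applied to (2) always converges. It also remains open whether part 2 of Theorem 1 holds without tameness, and whether part 3 extends to projected gradient flow on boxes.

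## 6. Appendix: Proof of Convergence

We use two standard facts. First, the limit points of a bounded gradient trajectory form a nonempty compact connected set of critical points. Second, under the Lipschitz hypothesis of Theorem 2,

$$\|\nabla\ell(x)-\nabla\ell(x')\|_\infty^2\le 2L\big(\ell(x)-\ell(x')-\nabla\ell(x')^\top(x-x')\big) \tag{6}$$

(Nesterov, 2018, Theorem 2.1.5).

If ℓ is μ-strongly convex, with μ=0 allowed, then every lift satisfies

$$\Delta\le g^\top(x-x^*)+C\rho-C\|x^*\|_1-\tfrac\mu2\|x-x^*\|^2. \tag{7}$$

Let S be the support of $x^*$, and let $\sigma_i=\sigma(x_i^*)$. Since (2) is even in τ, we may assume that trajectories start with τ>0.

**Proposition 1.** *On {τ>0}, each $U_i^\pm$ is convex and continuously differentiable, satisfies $0<U_i^\pm\le m_i$, and has*

$$-\nabla F^\top\nabla U_i^\pm=r_i^\pm\,U_i^\pm,\qquad r_i^\pm=-2(C\pm g_i)+(2C-\lambda)(1\mp c_i).$$

*Proof.* Write U(z,t)=t·u(z/t). On the three pieces, from left to right, u′(ζ) equals $e^{-2}/\zeta^2$, $e^{\zeta-1}$ and 1. This derivative is continuous and nondecreasing, so u and its perspective U are convex. Also u′(ζ)=u(ζ)/max(|ζ|,1) and 0<u′≤1, which gives the bounds.

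At (zᵢ,t) we thus have $\partial_zU=U/m_i$ and, by homogeneity, $t\,\partial_tU=(1-c_i)U$. By (4), the derivative of $U_i^+$ along −∇F is $U_i^+$ times

$$-2(g_i+Cc_i)-\lambda(1-c_i)=r_i^+.$$

For $U_i^-$, reverse the signs of gᵢ and cᵢ. □

**Proposition 2.** *At every critical point of F we have τ=0, and gᵢ=−Cσ(xᵢ) whenever xᵢ≠0. The vector g takes only finitely many values on the set of critical points.*

*Proof.* If τ≠0, then every mᵢ is positive, so g=−Cc by (4). Then λ ≥ C/2 by (5), which contradicts λτ=0. Hence τ=0, and (4) gives the stated values of gᵢ.

If two critical points give vectors x and x′ with the same sign pattern, it follows that $(g-g')^\top(x-x')=0$. This is the sum of the nonnegative quantities $\ell(x')-\ell(x)-g^\top(x'-x)$ and $\ell(x)-\ell(x')-g'^\top(x-x')$, so both vanish. Thus x′, like x, minimizes $y\mapsto\ell(y)-g^\top y$, and g′=g. There are finitely many sign patterns. □

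**Proposition 3.** *For a nondegenerate loss, F has a unique minimizer, and Δ=O(‖∇F‖²) near it.*

*Proof.* By (3), a minimizer has τ=0 and $z_i|z_i|=x_i^*$, so it is unique. Near it, for i∈S, we have cᵢ=σᵢ and σᵢxᵢ=zᵢ²+t², and mᵢ is bounded away from zero. For i∉S, the quantity C−|gᵢ| is positive and bounded away from zero. So (7) gives

$$\begin{aligned}\Delta&\le\sum_{i\in S}(g_i+C\sigma_i)(x_i-x_i^*)-\tfrac\mu2\|x-x^*\|^2+2C\Big(\tau^2+\sum_{i\notin S}z_i^2\Big)\\&\le\frac1{2\mu}\sum_{i\in S}(g_i+C\sigma_i)^2+2C\Big(\tau^2+\sum_{i\notin S}z_i^2\Big).\end{aligned}$$

The first sum is O(‖∇F‖²) by (4). Near the minimizer $\|g\|_\infty\le 3C/2$, so λ ≥ C/4 and τ=O(‖∇F‖). For i∉S, either |zᵢ| ≤ ε|τ| or |∂F/∂zᵢ| ≥ 2(C−|gᵢ|)|zᵢ|. In both cases zᵢ=O(‖∇F‖). □

*Proof of Theorem 1, part 1.* The trajectory is bounded because F has bounded sublevel sets, and τ stays positive because dτ/ds=−λτ. The limit set is connected, so by Prop. 2 the gradient g(s) converges to some $\bar g$. Let $\bar G=\|\bar g\|_\infty$.

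Suppose that $\bar G>C$, and choose an index and a sign with $\pm\bar g_i=-\bar G$. We have $\lambda\le C+\bar G/2+o(1)$ by (5), and 0 ≤ 1∓cᵢ ≤ 2. Therefore

$$\liminf_{s\to\infty} r_i^\pm\ge 2(\bar G-C)+\min(0,\,2C-\bar G)=\min\big(2(\bar G-C),\,\bar G\big)>0.$$

By Prop. 1, $U_i^\pm\to\infty$. This is impossible, since $U_i^\pm\le m_i$ is bounded.

Hence $\bar G\le C$. By Prop. 2, every limit point has ρ=‖x‖₁ and satisfies the optimality conditions of (1), so Δ→0. For a nondegenerate loss the trajectory then tends to the unique minimizer. Since dΔ/ds=−‖∇F‖², Prop. 3 gives exponential decay. □

*Proof of Theorem 2.* On the sublevel set {F ≤ F(w⁰)} we have ‖x‖₁ ≤ ρ ≤ R, and hence λ∈[C/2, 3C/2] by (5). Also $\|x^*\|_1\le R$.

We first show that each step decreases F. The gradient of ψ has norm $2\sqrt{z^2+t^2}$, and its Hessian has norm 2 on each piece. Along a line with direction p, the derivatives of x therefore satisfy $\|x'\|_1\le2\sqrt\rho\,\|p\|$ and, almost everywhere, $\|x''\|_1\le2\|p\|^2$. Within the sublevel set it follows that, almost everywhere,

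$$F''\le(4LR+2G+2C)\|p\|^2\le\|p\|^2/(2\eta).$$

For $p=-\nabla F(w^k)$, the derivative of F along the step starts at −‖p‖² and cannot exceed −‖p‖²/2 while the step remains in the sublevel set. So the step never leaves that set, and

$$\Delta_{k+1}\le\Delta_k-\tfrac\eta2\|\nabla F(w^k)\|^2. \tag{8}$$

Since ηλ<1, the variable τ stays positive. For i∈S, let Uᵢ be $U_i^+$ or $U_i^-$ according to σᵢ, and let hᵢ=C+σᵢgᵢ. Convexity of Uᵢ, Prop. 1 and λ ≤ 2C give

$$U_i(w^{k+1})\ge(1-2\eta h_i)\,U_i(w^k),\qquad|2\eta h_i|\le\tfrac12. \tag{9}$$

With $g^*=\nabla\ell(x^*)$ we have $h_i=\sigma_i(g_i-g_i^*)$. Since $-g^{*\top}(x-x^*)\le C\|x\|_1-C\|x^*\|_1$, inequality (6) gives $h_i^2\le2L\Delta_k$.

We now use the relative entropy potential of Kivinen and Warmuth (1997), which Amid and Warmuth (2020) apply to squared variables. With Uᵢ in place of those variables, it reads

$$V(w)=\|w\|^2-2\sum_{i\in S}|x_i^*|\log U_i(w).$$

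Both φ and ρ are positively homogeneous of degree two, so $w^\top\nabla F=2(g^\top x+C\rho)$. Use (9) and the bound −log(1−y) ≤ y+y² for |y| ≤ ½, and then (7) and (8):

$$\begin{aligned}V(w^{k+1})-V(w^k)&\le-4\eta\big(g^\top(x-x^*)+C\rho-C\|x^*\|_1\big)+\eta^2\|\nabla F\|^2+8\eta^2\sum_{i\in S}|x_i^*|h_i^2\\&\le-4\eta\Delta_k+2\eta(\Delta_k-\Delta_{k+1})+16\eta^2LR\,\Delta_k\\&\le-2\eta\Delta_{k+1}.\end{aligned}$$

As $\Delta_k$ is nonincreasing, $2\eta k\Delta_k\le V(w^0)-V(w^k)$.

Since $\|w\|^2\ge\sum_{i\in S}U_i^2$, minimizing over each Uᵢ gives $V\ge\sum_{i\in S}|x_i^*|(1-\log|x_i^*|)$. Initially Uᵢ=ετ₀/e. Hence

$$2\eta k\,\Delta_k\le\tau_0^2+\sum_{i\in S}|x_i^*|\log\frac{e\,|x_i^*|}{\varepsilon^2\tau_0^2},$$

which is the stated bound. For a nondegenerate loss, linear convergence follows from (8) and Prop. 3. □

**Proposition 4.** *The Hadamard lift is reliable.*

*Proof.* Let w=(u,v), $p_j=w_j^2$ and Γ=(C+g, C−g), so that $\partial_jF=2w_j\Gamma_j$. Let $p^*$ list the positive and negative parts of $x^*$. Start with all $w_j\ne0$, a condition that the flow preserves. The function $\sum_j(p_j-p_j^*\log p_j)$ is bounded below, and by (7) its derivative is $-4\Gamma^\top(p-p^*)\le-4\Delta$. Hence Δ→0.

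For a nondegenerate loss, $p\to p^*$. If $p_j^*=0$, then $\Gamma_j$ has a positive limit, so $p_j=O(\|\nabla F\|^2)$. If $p_j^*>0$, then $\Gamma_j=O(\|\nabla F\|)$ and $|p_j-p_j^*|\le\|x-x^*\|+O(\|\nabla F\|^2)$. Now (7) gives Δ=O(‖∇F‖²), so the decay is exponential. □

## 7. Appendix: Proofs of the Lower Bounds

We use the following published facts.

- **Dimension** (Bochnak et al., 1998, Section 2.8). Semialgebraic maps do not increase dimension. A semialgebraic subset of ℝⁿ with empty interior has dimension less than n. A nonempty semialgebraic set T satisfies $\dim(\overline T\setminus T)<\dim T$.
- **Łojasiewicz inequality** (Bolte et al., 2007). If F is C¹ and semialgebraic near a critical point $\bar w$, then $\|\nabla F\|\ge\gamma|F-F(\bar w)|^\theta$ near $\bar w$, for some γ>0 and θ∈(0,1).
- **Bézout inequality** (Fulton, 1998, Section 12.3). A linear section of a complex projective variety X has at most deg X irreducible components.

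**Proposition 5.** *Suppose that along an arc of the gradient flow, E=F−const is nonnegative and $\|\nabla F\|\ge\gamma E^\theta$, with γ>0 and θ∈(0,1). Then the arc has length at most $E_0^{1-\theta}/(\gamma(1-\theta))$, where E₀ is the initial value of E.*

*Proof.* While E>0, we have $-\frac{d}{ds}E^{1-\theta}\ge\gamma(1-\theta)\|\nabla F\|$. If E reaches zero, the arc is stationary from then on. □

### 7.1. Lifts with n variables

*Proof of Theorem 1, part 2.* Take a tame $C^{1,1}$ lift with N ≤ n. We will find a wall of critical points that traps an open set of trajectories.

The set {w : all φᵢ>0, ρ=Σφᵢ} maps onto the open positive orthant. Hence N=n, and the interior Ω of this set has dense image in the orthant. Since ρ has bounded sublevel sets, $\overline\Omega$ maps onto the closed orthant. Consequently

$$W=\{w\in\overline\Omega:\ \varphi_1=0,\ \|\varphi\|_\infty<1\}$$

is nonempty and has dimension at least n−1. It lies in ∂Ω, which has dimension at most n−1.

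Put T=∂Ω∖W. The set $W\cap\overline T$ is contained in $\overline T\setminus T$, so it is empty or has dimension less than n−1. We can therefore choose $\bar w\in W$ and an open ball B centered there such that B∩∂Ω⊆W and $\|\varphi\|_\infty<1$ on B.

Let χ(y)=y for y ≥ −1 and $\chi(y)=e^{y+1}-2$ for y ≤ −1. Consider the loss

$$\ell(x)=2C\chi(x_1)+C\sum_{j\ge2}\chi(-x_j).$$

Then $f^*\le f(-e_1)=-C$. On B we have $F=C(\rho+2\varphi_1-\sum_{j\ge2}\varphi_j)$, which equals 3Cφ₁>0 on B∩Ω.

The two functions $\rho\pm\varphi_1-\sum_{j\ge2}\varphi_j$ are nonnegative everywhere and vanish on W, so their gradients vanish there too. On B, the function F is a linear combination of them. Thus every point of B∩∂Ω is critical, and by uniqueness of solutions no trajectory from B∩Ω reaches such a point in finite time.

By the Łojasiewicz inequality and Prop. 5, a trajectory starting in Ω close enough to $\bar w$ is also too short to leave B. It therefore stays in B∩Ω, where F>0>$f^*$. These starting points form a nonempty open set. □

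### 7.2. Twice differentiable lifts

Fix a C² lift and a zero $\bar w$ of ρ. For $\|y\|_\infty\le1$, the function $\rho+y^\top\varphi$ is nonnegative and vanishes at $\bar w$. Hence φ, ∇ρ and every ∇φᵢ vanish at $\bar w$. The Hessians $A_0=\nabla^2\rho(\bar w)$ and $A_i=\nabla^2\varphi_i(\bar w)$ satisfy

$$A_0+\sum_i y_iA_i\succeq0\qquad\text{for }\|y\|_\infty\le1. \tag{10}$$

Let K be the kernel of A₀ and Y its orthogonal complement. The next proposition is a form of the known fact that a linear matrix inequality describing the n-cube has size at least 2n. See Fawzi et al. (2022) for related bounds on convex lifts.

**Proposition 6.** *If N<2n, then A₀−κAᵢ is positive definite on Y for some i and some κ∈{−1,1}.*

*Proof.* Otherwise, by (10), for each pair (i,κ) there is a nonzero $u_{i,\kappa}\in Y$ with $A_0u_{i,\kappa}=\kappa A_iu_{i,\kappa}$. For j≠i, the matrices $A_0-\kappa A_i\pm A_j$ are positive semidefinite, and their quadratic forms sum to zero at $u_{i,\kappa}$. Both therefore annihilate it, so $A_ju_{i,\kappa}=0$.

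Now $u_{i,\kappa}^\top A_0u_{j,\kappa'}=\kappa\,u_{i,\kappa}^\top A_iu_{j,\kappa'}$. If j≠i, the right side is zero. If j=i and κ′=−κ, it is the negative of the left side. The 2n vectors are thus orthogonal for the inner product A₀ on Y, and N ≥ 2n. □

This gives a spurious second-order critical point for a suitable loss, but a degenerate critical point need not attract an open set. To exclude that case, we use exponential convergence to show that the zeros of ρ fill all the degenerate directions.

*Proof of Theorem 1, part 3.* In view of Prop. 4, it remains to show that a reliable C² lift cannot have N<2n. Suppose that one does. Write $F_a=\frac12\|\varphi-a\|^2+C\rho$, and let $\Phi_s$ be the flow of F₀, whose loss is nondegenerate.

*Uniform convergence.* The closed sets

$$\{w:\ F_0(\Phi_sw)\le je^{-s/j}\text{ for all }s\ge0\},\qquad j=1,2,\dots,$$

cover a nonempty open set. By Baire's theorem, one of them contains a nonempty open set O. By the Cauchy–Schwarz inequality, a trajectory travels at most $F_0(\Phi_sw)^{1/2}$ between times s and s+1. Hence there are constants M, γ>0 and a continuous map P from O to the zeros of ρ with

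$$\|\Phi_sw-P(w)\|\le Me^{-\gamma s}\qquad(w\in O,\ s\ge0). \tag{11}$$

*Choice of a second loss.* Fix $\bar w\in P(O)$ and define A₀, K and Y at this point. Take (i,κ) from Prop. 6, and put a=κ(C+b)eᵢ. For small b>0, the matrix

$$\nabla^2F_a(\bar w)=C(A_0-\kappa A_i)-b\kappa A_i$$

is positive definite on Y. So is $A=\nabla^2F_0(\bar w)=CA_0$.

Choose ν>0 and an open ball B about $\bar w$ on which both F₀ and $F_a$ are ν-strongly convex in the directions of Y. Shrink B so that ‖∇²F₀−A‖ ≤ δ on it, where 2δ<min(γ,ν).

Now replace O by the image, under $\Phi_s$ for large s, of a small neighborhood of a point of $P^{-1}(\bar w)$. The new set is open and still satisfies (11). All its trajectories and their limits lie in B, and it contains a point w⁰ with $P(w^0)=\bar w$.

*The zeros fill the directions of K.* Let $y=y_K+y_Y$ be the difference of two trajectories that start at distinct points of O∩(w⁰+K). Then y never vanishes, $y_Y(0)=0$, and dy/ds=−Ay+r with ‖r‖ ≤ δ‖y‖. Whenever $\|y_Y\|=\|y_K\|$,

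$$\tfrac12\tfrac{d}{ds}\big(\|y_K\|^2-\|y_Y\|^2\big)\ge(\nu/2-\delta)\|y\|^2>0 .$$

Thus $\|y_Y\|\le\|y_K\|$ at all times. It follows that $\frac d{ds}\|y_K\|\ge-2\delta\|y_K\|$, so $\|y(s)\|\ge e^{-2\delta s}\|y(0)\|$. Since 2δ<γ, (11) shows that the two limits are different.

By strong convexity, B contains at most one zero of F₀ with a given K-component. So the K-component of P is continuous and injective on O∩(w⁰+K). By invariance of domain, its image is a neighborhood of $\bar w_K$. Hence every w near $\bar w$ differs from some zero of ρ in B by a vector in Y. (If K={0}, that zero is $\bar w$.)

*The trap.* The function $E=F_a-\frac12\|a\|^2$ and its gradient vanish at every zero of ρ. Strong convexity in the directions of Y now gives

$$0\le E(w)\le\|\nabla E(w)\|^2/(2\nu)$$

for all w near $\bar w$. By Prop. 5, every trajectory of $F_a$ that starts close enough to $\bar w$ stays in this neighborhood. Along it, $F_a\ge\frac12\|a\|^2=f(0)$. But the unique minimizer of f is κbeᵢ≠0, so f(0)>$f^*$. The lift is therefore not convergent, a contradiction. □

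### 7.3. Polynomial lifts

*Proof of Theorem 3.* Let Q=(φ,ρ) be a lift of degree at most d on a box in $\mathbb R^{n+q}$. For ξ∈{−1,1}ⁿ, let $H_\xi\subset\mathbb C^{n+1}$ be the hyperplane $\{(x,r):r=\xi^\top x\}$. The zeros of the nonnegative function $\rho-\xi^\top\varphi$ have Zariski dense image in $H_\xi$. The same holds for the zeros in one of the finitely many relatively open faces of the box. Assign ξ to such a face, whose dimension must be n+j with 0 ≤ j ≤ q.

Fix a face, restrict Q to its complexified affine hull $\mathbb C^{n+j}$, and put

$$I=\{(w,y)\in\mathbb C^{n+j}\times\mathbb P^n:\ y^\top DQ(w)=0\}.$$

On I the rank of DQ is at most n, so the image under Q of each irreducible component has dimension at most n. A zero of $\rho-\xi^\top\varphi$ in the face is a critical point of that function on the face, so it gives a point of I with y=[−ξ:1]. Hence each ξ assigned to the face has an irreducible component $X_\xi$ of I whose image has Zariski closure exactly $H_\xi$. These components are distinct.

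Remove from $X_\xi$ its intersections with the other components of I. What remains projects onto a constructible subset of $\mathbb C^{n+j}$ of dimension at least n. A generic affine subspace Λ of dimension j meets all these projections. So $I\cap(\Lambda\times\mathbb P^n)$ has a different irreducible component for each assigned ξ.

After homogenization, this set is the affine part of a subset of $\mathbb P^j\times\mathbb P^n$ defined by equations of bidegree (d−1,1). Such equations are linear in the corresponding Segre–Veronese embedding, which has degree $\binom{n+j}{j}(d-1)^j$. By the Bézout inequality, at most this many sign vectors are assigned to the face.

The box has at most $\binom{n+q}{q-j}2^{q-j}$ faces of dimension n+j. Therefore

$$2^n\le\sum_{j=0}^q\binom{n+q}{q-j}\binom{n+j}{j}2^{q-j}(d-1)^j=\binom{n+q}{q}(d+1)^q\le\big(e(1+n/q)(d+1)\big)^q,$$

which is the lower bound.

For the upper bound, divide the coordinates into q blocks of size at most b=⌈n/q⌉. The fundamental polynomials of Fejér (1916) at $2^b$ Chebyshev nodes have degree at most $2^{b+1}-1$. They are nonnegative on [−1,1] and sum to one, and each equals one at its own node. Signed sums of them give polynomials pᵢ, bounded by one in absolute value on [−1,1], such that within each block every sign pattern occurs at some node.

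Give each block one variable t∈[−1,1], and set φᵢ=zᵢpᵢ(t) with zᵢ ≥ 0, and ρ=Σzᵢ. Then ‖φ‖₁ ≤ ρ, and every x is attained with equality. This is a lift of degree at most $2^{b+1}$. □
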